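# ESTIMATING MUTUAL INFORMATION AND CHI-SQUARED FROM A FINITE SAMPLE

Claude

*Autonomous unpublished manuscript*

## Exact Bayes Estimators for All Powers, in Terms of Multiple Zeta Values

**Abstract:** Wolf and Wolpert found Bayes estimators for the first two powers of the mutual information, the second as a double infinite series. This paper evaluates the Bayes estimator for every power in finite terms. Under the uniform prior, or any Dirichlet prior with integer parameters, the $k$-th posterior moment is a rational linear combination of multiple zeta values of weight at most $k$, whatever the size of the table and whatever the data. For fixed $k$ the rational coefficients are computed exactly, in time polynomial in the table size and the sample size. In particular, the constants $\pi^2$, $\zeta(3)$ and $\pi^4$ suffice for the exact skewness and kurtosis. The same method gives all joint moments of mutual information, entropy and chi-squared. For arbitrary real Dirichlet parameters we approximate each moment of the mutual information by an explicit finite sum, whose length is polylogarithmic in the sample size and the inverse error.

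## 1. BACKGROUND

Suppose that $N$ independent pairs $(i,j)$ are drawn from an unknown $r\times s$ probability matrix $\mathbf p=(p_{ij})$, and let $\mathbf n=(n_{ij})$ be the table of counts. Under a prior proportional to $\prod p_{ij}^{\alpha_{ij}-1}$, the posterior is the Dirichlet distribution with parameters $\nu_{ij}=n_{ij}+\alpha_{ij}$. We put $\nu=\sum\nu_{ij}$. The uniform prior has $\alpha_{ij}=1$ and $\nu=N+rs$.

The Bayes estimator for a function $F(\mathbf p)$ is its posterior mean $E[F(\mathbf p)\mid\mathbf n]$, which we shorten to $E[F]$. The estimators for the powers of $F$ supply error bars and tail bounds, and they show how far the posterior of $F$ is from Gaussian.

Write $p_{i\cdot}$ and $p_{\cdot j}$ for the row and column sums. The functions studied here are the mutual information, the entropy and chi-squared:

$$M=\sum_{ij}p_{ij}\log\frac{p_{ij}}{p_{i\cdot}p_{\cdot j}},\qquad S=-\sum_{ij}p_{ij}\log p_{ij},\qquad \chi^2=\sum_{ij}\frac{p_{ij}^2}{p_{i\cdot}p_{\cdot j}}-1. \tag{1}$$

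The moments of $S$ alone are derivatives of the multivariate beta function [1, 4]. Those of $M$ and $\chi^2$ are harder, because each row overlaps each column. Wolf and Wolpert [1, Thm. 17] found $E[M]$ in closed form and, for integer $\nu_{ij}$, expressed $E[M^2]$ through double infinite series. They treated larger overlap patterns one at a time, and their second moment of $\chi^2$ involves a six-fold series. Hutter [2] and Hutter and Zaffalon [3] rederived the mean of $M$ and approximated its second, third and fourth central moments with error $O(\nu^{-3})$. Their leading terms for the third and fourth central moments vanish when $(\nu_{ij})$ has rank one, that is, when the table looks independent. We know of no earlier exact evaluation of a moment of $M$ beyond the second for a general table.

Our main result, Thm. 5, treats all orders at once. For integer $\nu_{ij}$ it writes $E[M^k]$ as a rational combination of finitely many constants that depend only on $k$, and it computes the coefficients in polynomial time for fixed $k$. The key observation is that, after a Laplace transform, rows and columns become points on a line and cells become distances between those points. All overlap patterns then lead to integrals of one type.

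Several tools are borrowed. The Laplace representation of a power of a subset sum is the T transform of [1]. Related reductions of Dirichlet integrals appear in Dickey, Jiang and Kadane [5], and Merhav and Sason [6] use the corresponding representation of the logarithm. The link between Selberg-type integrals and multiple zeta values is due to Terasoma [7] and Brown [8], and the integration procedure is that of Brown [8] and Panzer [9]. What we add is the reduction of the posterior moments to such integrals, a weight bound independent of the table, and the bound on the cost.

Section 2 derives the exact results. Section 3 turns to other priors, including Dirichlet priors with non-integer parameters.

## 2. CALCULATIONS FOR MOMENTS OF EVERY ORDER

Section 2a isolates the integrals that are needed, and Sec. 2b fixes notation for their values. Section 2c evaluates them (Thms. 1-4). The Bayes estimators are in Sec. 2d (Thms. 5-7), whose statements can be read directly after Sec. 2b.

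## 2a. THE INTEGRALS TO BE EVALUATED.

A *cell* is a pair $c=(i,j)$. A *line* $u$ is a row or a column, and $\rho_u=\sum_{c\in u}p_c$. We allow $\nu_c=0$, meaning that $p_c=0$. Such cells are omitted from all sums and products. We assume that every line has a cell with $\nu_c>0$, so that $\nu\ge\max(r,s)$ when the parameters are integers.

Consider monomials

$$W(\mathbf p)=\prod_c p_c^{e_c}\prod_u\rho_u^{-a_u}, \tag{2}$$

with nonnegative integers $e_c$ and $a_u$. Put $|e|=\sum e_c$ and $d=|e|-\sum a_u$. We call $W$ *proper* if it is bounded on the open simplex and $d\ge0$. Let $U_+$ be the set of lines with $a_u>0$.

Expanding a product of powers of the functions (1) gives terms $W\Lambda$, where $W$ is proper and $\Lambda$ is a product of factors $\log p_c$ and $\log\rho_u$. The task is therefore to find $E[W\Lambda]$.

## 2b. NOTATION.

For positive integers $k_1,\dots,k_q$ with $k_1\ge2$, the *multiple zeta value* of weight $k_1+\dots+k_q$ is

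$$\zeta(k_1,\dots,k_q)=\sum_{n_1>\dots>n_q\ge1}n_1^{-k_1}\cdots n_q^{-k_q}.$$

Let $\mathcal Z_w$ be the $\mathbb Q$-span of $1$ and the finitely many multiple zeta values of weight at most $w$. Multiplying two such series and sorting the indices gives an explicit product rule, and shows that $\mathcal Z_v\mathcal Z_w\subset\mathcal Z_{v+w}$.

To *compute* an element of $\mathcal Z_w$ is to produce rational coefficients for it in this spanning set. Time is counted in bit operations. The rational functions below have a bounded number of variables, and their denominators are products of powers of fixed linear forms. The *size* of an expression built from them is the sum of its degrees, its denominator exponents and the bit lengths of its coefficients.

Let $G_c$ be independent gamma variables with shapes $\nu_c$ and unit scale. Put

$$X_u=\sum_{c\in u}G_c,\qquad T=\sum_cG_c .$$

It is classical that $\mathbf p=\mathbf G/T$ has the posterior distribution and is independent of $T$, which is gamma with shape $\nu$. We write $(a)_k=\Gamma(a+k)/\Gamma(a)$. We will use

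$$E\big[G_c^{\,y}e^{-tG_c}\big]=\frac{\Gamma(\nu_c+y)}{\Gamma(\nu_c)}(1+t)^{-\nu_c-y}\qquad(t\ge0,\ \operatorname{Re}y>-\nu_c). \tag{3}$$

## 2c. ROW-COLUMN OVERLAP INTEGRALS.

Fix a proper $W$ and a set of lines $U\supset U_+$. Introduce a complex variable $x_c$ for each cell and $x_u$ for each $u\in U$, and let $\bar x$ be the sum of all these variables. The quantities $E[W\Lambda]$ are the derivatives at $\mathbf x=0$ of

$$\Phi(\mathbf x)=E\Big[W\prod_cp_c^{x_c}\prod_{u\in U}\rho_u^{x_u}\Big].$$

The first theorem represents $\Phi$ with at most one integration variable per line of $U$. It does not require integer parameters.

**Theorem 1.** Put $\lambda_c=\nu_c+e_c$ and $b_u=\max(a_u,1)$. For $\mathbf x$ near $0$,

$$\Phi(\mathbf x)=K(\mathbf x)\sum_{U_+\subset V\subset U}\ \prod_{u\in U\setminus V}\Gamma(1+x_u)\Gamma(1-x_u)\ \Big(\prod_{u\in V\setminus U_+}x_u\Big)J_V(\mathbf x), \tag{4}$$

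where

$$K(\mathbf x)=\frac{\Gamma(\nu)}{\Gamma(\nu+d+\bar x)}\prod_c\frac{\Gamma(\lambda_c+x_c)}{\Gamma(\nu_c)}\prod_{u\in U}\frac1{\Gamma(b_u-x_u)},$$

$$J_V(\mathbf x)=\int_{(0,\infty)^V}\Bigg[\sum_{U_+\subset B\subset V}\frac{(-1)^{|B\setminus U_+|}}{\prod_{u\in V\setminus B}(1+t_u)}\prod_c\Big(1+\sum_{u\in B,\ u\ni c}t_u\Big)^{-\lambda_c-x_c}\Bigg]\prod_{u\in V}t_u^{a_u-x_u-1}dt_u .$$

The Taylor coefficients of $J_V$ at $0$ may be taken under the integral sign, and the resulting integrals converge absolutely.

**Proof:** By homogeneity and the independence of $\mathbf p$ and $T$,

$$\frac{\Gamma(\nu+d+\bar x)}{\Gamma(\nu)}\,\Phi(\mathbf x)=E\Big[\prod_cG_c^{e_c+x_c}\prod_{u\in U}X_u^{x_u-a_u}\Big]. \tag{5}$$

For $X>0$, $|x|<1$ and $a\ge1$ we have

$$\Gamma(a-x)X^{x-a}=\int_0^\infty e^{-tX}t^{a-x-1}dt, \tag{6}$$

$$\Gamma(1-x)X^{x}=\Gamma(1+x)\Gamma(1-x)+x\int_0^\infty\Big(\frac1{1+t}-e^{-tX}\Big)t^{-x-1}dt. \tag{7}$$

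To check (7), take $\operatorname{Re}x<0$. The integral is then $\Gamma(-x)(\Gamma(1+x)-X^x)$, and the general case follows by analytic continuation.

In (5), apply (6) to the lines in $U_+$ and (7) to the others. Expand the product, letting $V$ be the set of lines that contribute an integral and $B$ the set that contribute an exponential. Taking the expectation inside the integrals and using (3) gives (4).

It remains to justify the interchanges. Suppose all components of $\mathbf x$ have modulus at most $\delta<1$, so that $|t^{-x_u}|\le t^\delta+t^{-\delta}$. With this bound inserted, the absolute integral in (6) is at most $CX^{-a}(X^\delta+X^{-\delta})$. The same bound holds for (7) with $a=0$. To see this, add and subtract $e^{-t}$ and use

$$\int_0^\infty|e^{-t}-e^{-tX}|\,t^{\pm\delta-1}dt=\big|\Gamma(\pm\delta)(1-X^{\mp\delta})\big|.$$

Since $W(\mathbf G)\le CT^d$, the integrand has a majorant, independent of $\mathbf x$, whose integral over $\mathbf t$ is at most

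$$C\,T^d\prod_c(G_c^\delta+G_c^{-\delta})\prod_{u\in V}(X_u^\delta+X_u^{-\delta}).$$

For small $\delta$ this has finite expectation, by Hölder's inequality. Fubini's theorem therefore applies. Together with Cauchy's formula, it also gives the last assertion. QED.

Each line outside $U_+$ that costs an integration in (4) also supplies a factor $x_u$. This will control the weight.

The membership statement in the next theorem belongs to Brown's theory of periods of genus zero moduli spaces [8]. Because we also need the running time, a proof is given in App. A.

**Theorem 2.** Put $z_0=0$ and $z_{m+1}=1$. Let $f(z_1,\dots,z_m)$ be a polynomial of degree at most $w$ in the functions $\log(z_j-z_i)$, $0\le i<j\le m+1$, with coefficients in $\mathbb Q[(z_j-z_i)^{\pm1}]$. If $f$ is absolutely integrable over $0<z_1<\dots<z_m<1$, then its integral lies in $\mathcal Z_{w+m}$. For fixed $m$ and $w$, the integral can be computed in time polynomial in the size of $f$.

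Now let $V$ be a set of $m$ lines. The *admissible forms* are $t_u$ and $1+t_u$ for $u\in V$, together with $1+t_u+t_v$ for a row $u$ and a column $v$ in $V$.

**Theorem 3.** Let $f$ be a polynomial of degree at most $w$ in the logarithms of admissible forms. Suppose its coefficients are polynomials over $\mathbb Q$ in these forms and their inverses. If $f$ is absolutely integrable over $(0,\infty)^V$, then its integral lies in $\mathcal Z_{w+m}$. For fixed $m$ and $w$, the integral can be computed in time polynomial in the size of $f$.

**Proof:** Mark $m+2$ points on the real axis:

$$-t_u\ \text{ for each row }u,\qquad 0,\qquad 1,\qquad 1+t_v\ \text{ for each column }v.$$

Every admissible form is the distance between two marked points. In particular, $1+t_u+t_v=(1+t_v)-(-t_u)$.

Up to a null set, split the domain into at most $m!$ regions according to the order of the points. In one region call the points $q_0<\dots<q_{m+1}$. If $V$ contains $b$ rows, then $q_b=0$ and $q_{b+1}=1$. The substitution

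$$z_i=\frac{q_i-q_0}{q_{m+1}-q_0},\qquad\text{with inverse}\qquad q_i=\frac{z_i-z_b}{z_{b+1}-z_b},$$

maps the region bijectively onto $0<z_1<\dots<z_m<1$. It turns each distance $q_j-q_i$ into $(z_j-z_i)/(z_{b+1}-z_b)$.

The $m$ gaps $q_{i+1}-q_i$, $i\ne b$, are obtained from $\mathbf t$ by a linear map of determinant $\pm1$. They equal $g_i/g_b$, where $g_i=z_{i+1}-z_i$ and $g_b=1-\sum_{i\ne b}g_i$. Hence $d\mathbf t=g_b^{-m-1}d\mathbf z$.

The integral over each region thus has the form required by Thm. 2, and the substitution takes polynomial time. QED.

**Theorem 4.** Let the $\nu_c$ be integers, let $W$ be proper, and let $\Lambda$ be a product of $k$ factors $\log p_c$ or $\log\rho_u$. Then

$$E[W\Lambda]\in\mathcal Z_{k+|U_+|}.$$

For bounded $k$ and $|e|$, it can be computed in time polynomial in $\nu$.

**Proof:** Let $U$ consist of $U_+$ and the lines that occur in $\Lambda$. Set $x_c=0$ for the cells that do not occur in $\Lambda$. Then $E[W\Lambda]$ is a derivative of order $k$ of (4) at $0$.

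Call a power series *tame* if, for every $q$, its coefficients of degree $q$ lie in $\mathcal Z_q$. Products of tame series are tame. For a positive integer $n$,

$$\Gamma(n+x)=e^{-\gamma x}\prod_{i=1}^{n-1}(i+x)\ \exp\Big(\sum_{q\ge2}\frac{\zeta(q)(-x)^q}{q}\Big), \tag{8}$$

where $\gamma$ is Euler's constant. So $e^{\gamma x}\Gamma(n+x)$ and its reciprocal are tame. In $K$, the factors containing $\gamma$ multiply to $\exp\big(\gamma(\bar x-\sum x_c-\sum x_u)\big)=1$. They also cancel in $\Gamma(1+x_u)\Gamma(1-x_u)$. Hence $K$ and these products are tame.

A cell lies in one row and one column. Each factor $1+\sum_{u\in B,\,u\ni c}t_u$ in $J_V$ is therefore either $1$ or an admissible form. By Thms. 1 and 3, the coefficients of degree $q$ of $J_V$ lie in $\mathcal Z_{q+|V|}$.

The monomial multiplying $J_V$ in (4) has degree $|V|-|U_+|$. So the coefficients of degree $q$ of their product lie in $\mathcal Z_{q+|U_+|}$. Multiplication by a tame series preserves this property, which proves the first claim.

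For the second, note that $|U|\le k+|e|$. Only a bounded number of integrals is needed, each of bounded dimension and bounded degree in the logarithms. After equal forms are collected, every exponent has modulus at most $\nu+|e|+1$. Each integrand therefore has size polynomial in $\nu$, and Thm. 3 applies. The required coefficients of the gamma factors are found from (8) in polynomial time. QED.

## 2d. BAYES ESTIMATORS FOR ALL POWERS.

We can now prove the main result. Its integrality hypothesis is that of [1, Thm. 17], and it holds for all data under the uniform prior.

**Theorem 5.** If the $\nu_{ij}$ are integers, then for all integers $k,g,l\ge0$,

$$E\big[M^kS^g(\chi^2)^l\big]\in\mathcal Z_w,\qquad w=k+g+\min(l,r-1)+\min(l,s-1).$$

For fixed $k,g,l$, this moment can be computed exactly in time polynomial in $\nu$, uniformly in $r$ and $s$.

**Proof:** Since $w$ is nondecreasing in $l$, we may replace $(\chi^2)^l$ by $(1+\chi^2)^l$. Expanding by (1) gives at most $3^k(rs)^{k+g+l}$ terms $\pm W\Lambda$. In each term $\Lambda$ has $k+g$ factors, $|e|=k+g+2l$ and $d=k+g$. Also $W\le1$, because $p_{ij}^2\le p_{i\cdot}p_{\cdot j}$. The exponents $a_u$ sum to $l$ over the rows and to $l$ over the columns.

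If a term has $a_u>0$ for every row, multiply it by $1=\sum_ip_{i\cdot}$. This replaces it by $r$ proper terms, in each of which the row exponents have a smaller sum. After at most $l$ rounds, every term has a row with $a_u=0$. Do the same for the columns.

The number of terms has grown by a factor of at most $(rs)^l$, and every term now satisfies

$$|U_+|\le\min(l,r-1)+\min(l,s-1).$$

Apply Thm. 4 to each term, and recall that $r,s\le\nu$. QED.

**Theorem 6.** For integer Dirichlet parameters the following hold.

(6.1) The $k$-th posterior moment and cumulant of $M$ lie in $\mathcal Z_k$. For $k\le4$ they are rational combinations of the first $k$ of the numbers $1,\ \pi^2,\ \zeta(3),\ \pi^4$.

(6.2) Every posterior moment of $\chi^2$ lies in $\mathcal Z_{r+s-2}$. For a $2\times2$ table they all lie in $\mathbb Q+\mathbb Q\pi^2$.

(6.3) For a three-way table, the $k$-th posterior moment of the conditional mutual information lies in $\mathcal Z_k$.

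For fixed order, all of these can be computed in time polynomial in $\nu$.

**Proof:** Results (6.1) and (6.2) follow from Thm. 5, the inclusion $\mathcal Z_v\mathcal Z_w\subset\mathcal Z_{v+w}$, and the classical evaluations

$$\zeta(2)=\frac{\pi^2}6,\quad\zeta(2,1)=\zeta(3),\quad\zeta(4)=\zeta(2,1,1)=\frac{\pi^4}{90},\quad\zeta(3,1)=\frac{\pi^4}{360},\quad\zeta(2,2)=\frac{\pi^4}{120}.$$

For (6.3), the conditional mutual information is $\sum_z\theta_zM(\mathbf p^{(z)})$, where $\theta_z$ is the mass of slice $z$ and $\mathbf p^{(z)}$ is the normalized slice. The vector $(\theta_z)$ and the matrices $\mathbf p^{(z)}$ are independent, and each is Dirichlet with integer parameters. Expand the $k$-th power and apply Thm. 5 to each slice. QED.

As an example, take a $2\times2$ table with all $\nu_{ij}=1$. Appendix B shows that

$$E[M]=\frac1{12},\qquad E[M^2]=\frac{\pi^2}{10}-\frac{349}{360},\qquad E[M^3]=\frac{17}{5}\zeta(3)+\frac{203\pi^2}{1800}-\frac{37403}{7200}. \tag{9}$$

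The skewness is about $1.82$. The leading-order formula of [3] gives $0$ for this table.

The next theorem shows that terms of weight $k$ occur for every $k\ge2$. Here $\{1\}^q$ denotes a string of $q$ ones.

**Theorem 7.** For the table with $\nu_{11}=\nu_{22}=1$ and $\nu_{12}=\nu_{21}=0$, and for every $k\ge2$,

$$E[M^k]+\frac1{k+1}\sum_{q=1}^{k-1}q!\,(k-q)!\ \zeta(q+1,\{1\}^{k-q-1})\ \in\ \mathcal Z_{k-1}.$$

**Proof:** Here $M$ is the binary entropy of a uniform variable. With $\mathrm B$ the beta function,

$$E[M^k]=\sum_{q=0}^k\binom kq\,\partial_x^q\partial_y^{k-q}\,\mathrm B(q+1-x,\,k-q+1-y)\Big|_{x=y=0}.$$

This beta function is the product of a rational function over $\mathbb Q$, whose value at the origin is $q!(k-q)!/(k+1)!$, and

$$\frac{\Gamma(1-x)\Gamma(1-y)}{\Gamma(1-x-y)}=1-\sum_{a,b\ge1}\zeta(a+1,\{1\}^{b-1})\,x^ay^b$$

(see [10] for this identity). Any term in which a derivative falls on the rational factor lies in $\mathcal Z_{k-1}$. The remaining terms give the stated sum, with a minus sign. QED.

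The sum in Thm. 7 is positive and has pure weight $k$. It is a standard conjecture that the spans of multiple zeta values of different weights form a direct sum. Under that conjecture, the weight in (6.1) cannot be lowered for any $k\ge2$. None of our theorems depends on the conjecture.

## 3. EXTENSION TO OTHER PRIORS

Suppose first that the posterior is proportional to an integer Dirichlet density times a polynomial in $\mathbf p$ with rational coefficients. It is then a finite rational combination of integer Dirichlet densities, so the membership statement of Thm. 5 still holds. This covers polynomial priors with rational coefficients. It also covers samples in which some row or column labels are missing at random, for which [3] gives leading-order approximations.

For the entropic prior, proportional to $e^{\alpha S}$, Wolf and Wolpert proposed expanding in powers of $\alpha$. That expansion requires $E[M^kS^g]$ and $E[S^g]$ under the uniform prior, for all $g$. Theorem 5 supplies every one of these.

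Dirichlet priors with non-integer parameters, such as Jeffreys' prior, fall outside Thm. 5, and we do not claim a closed form for them. Their moments can still be found to any accuracy, by replacing each logarithm with a sum of exponentials. The way this sum is built, by the trapezoidal rule and Poisson summation, is standard [11].

Fix $k\ge1$, $0<h\le1$ and an integer $R\ge1$, and put $t_n=e^{nh}$. A *choice* is a triple $(c,n,\sigma)$. Here $c$ is a cell, $n$ is an integer with $|n|\le R$, and $\sigma$ is one of four options: the row of $c$, the column of $c$, the set $\{c\}$, or the whole table. The first two options have sign $+1$ and the last two have sign $-1$. Define

$$A_k=\frac{h^k}{(\nu)_k}\sum\ \prod_{q=1}^k\operatorname{sign}(\sigma_q)\ \prod_c(\nu_c)_{e_c}\Big(1+\sum_{q:\ c\in\sigma_q}t_{n_q}\Big)^{-\nu_c-e_c}. \tag{10}$$

The sum runs over all $k$-tuples of choices $(c_q,n_q,\sigma_q)$, and $e_c$ is the number of $q$ with $c_q=c$.

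**Theorem 8.** For arbitrary real Dirichlet parameters,

$$\big|E[M^k]-A_k\big|\le k\delta\big(\delta+\log\min(r,s)\big)^{k-1},\qquad \delta=10e^{-\pi^2/h}+2\Big(\nu+2k+\frac{rs}\nu\Big)e^{-Rh}.$$

Consequently, for fixed $k$ and $0<\varepsilon<1$, error $\varepsilon$ is reached with $O\big((rs)^kL^{2k}\big)$ terms, where $L=\log\big((2+\nu+rs/\nu)/\varepsilon\big)$.

**Proof:** For $x,y>0$, the function $f(v)=e^{-ye^v}-e^{-xe^v}$ is a Schwartz function. Its Fourier transform is $\Gamma(-i\omega)(y^{i\omega}-x^{i\omega})$, with value $\log(x/y)$ at $\omega=0$. From $|\Gamma(i\omega)|^2=\pi/(\omega\sinh\pi\omega)$ we get $|\Gamma(i\omega)|\le1.01e^{-\pi|\omega|/2}$ for $|\omega|\ge2\pi$. Poisson summation then gives

$$\Big|h\sum_{n\in\mathbb Z}f(nh)-\log\frac xy\Big|\le4.04\sum_{m\ge1}e^{-\pi^2m/h}\le5e^{-\pi^2/h}.$$

Let $D(x,y)=h\sum_{|n|\le R}f(nh)$. We have $|f(nh)|\le|x-y|\,t_n$ and $|f(nh)|\le1/(t_n\min(x,y))$. Using the first bound for $n<-R$ and the second for $n>R$,

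$$\Big|D(x,y)-\log\frac xy\Big|\le5e^{-\pi^2/h}+\Big(|x-y|+\frac1{\min(x,y)}\Big)e^{-Rh}. \tag{11}$$

Let $u(c)$ and $v(c)$ be the row and column of $c$. Put

$$Y=TM=\sum_cG_c\Big(\log\frac{G_c}{X_{u(c)}}+\log\frac T{X_{v(c)}}\Big),\qquad \tilde Y=\sum_cG_c\big(D(G_c,X_{u(c)})+D(T,X_{v(c)})\big).$$

Independence gives $E[Y^k]=(\nu)_kE[M^k]$, and (3) gives $E[\tilde Y^k]=(\nu)_kA_k$. The arguments of $D$ lie between $G_c$ and $T$, so (11) yields

$$|Y-\tilde Y|\le10e^{-\pi^2/h}\,T+2(T^2+rs)e^{-Rh}.$$

In the $L^k$ norm, $\|T\|_k\ge\nu$ and $\|T^2\|_k\le(\nu+2k)\|T\|_k$. Hence $\|Y-\tilde Y\|_k\le\delta\|T\|_k$. Also $\|Y\|_k\le\|T\|_k\log\min(r,s)$. Apply Hölder's inequality to

$$Y^k-\tilde Y^k=(Y-\tilde Y)\sum_{q=0}^{k-1}Y^q\tilde Y^{k-1-q}$$

and divide by $\|T\|_k^k=(\nu)_k$. This proves the error bound.

Finally, $rs\le(\nu+rs/\nu)^2$, so $\log(rs)=O(L)$. It therefore suffices to take $1/h=O(L)$ and $R=O(L^2)$. The sum (10) has at most $(4rs(2R+1))^k$ terms. QED.

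## APPENDICES

## A. INTEGRATION OVER AN ORDERED SIMPLEX

Here we prove Thm. 2. The procedure follows [8, 9], and we keep track of its weight and its cost.

### A.1. HYPERLOGARITHMS

Fix $1\le i\le m$ and put $b=z_{i+1}$. Let $\omega=\sigma_1\cdots\sigma_n$ be a word in the letters $0,z_{i+1},\dots,z_{m+1}$. For $0<z<b$, define $L_\emptyset=1$, $L_{0^n}(z)=(\log z)^n/n!$, and otherwise

$$L_{\sigma\omega}(z)=\int_0^z\frac{L_\omega(z')}{z'-\sigma}\,dz'.$$

We use four standard facts [9, Secs. 2.1-2.4].

(H1) We have $\partial_zL_{\sigma\omega}=L_\omega/(z-\sigma)$. The product $L_\omega L_{\omega'}$ is the sum of the $L_{\omega''}$ over all shuffles $\omega''$ of $\omega$ and $\omega'$.

(H2) Let $y$ be the distance from $z$ to either end of $(0,b)$. Near that end, $L_\omega$ is a polynomial in $\log y$ of degree at most $|\omega|$. Its coefficients are analytic at $y=0$, jointly with the letters.

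(H3) Call a word *regular* if it neither begins with $b$ nor ends with $0$. Every $L_\omega$ is an explicit polynomial over $\mathbb Q$, homogeneous in word length, in $L_0$, $L_b$ and the $L_{\omega'}$ with $\omega'$ regular.

(H4) Suppose $\sigma_n\ne0$. Put $\sigma_0=z$ and $\sigma_{n+1}=0$, and let $\omega\setminus q$ be $\omega$ with its $q$-th letter deleted. The total differential in $z$ and the letters is

$$dL_\omega=\sum_{q=1}^nL_{\omega\setminus q}\,\big[d\log(\sigma_{q-1}-\sigma_q)-d\log(\sigma_{q+1}-\sigma_q)\big],$$

where $d\log0$ is read as $0$. This is Goncharov's formula [12].

For an expansion as in (H2), possibly with finitely many negative powers of $y$, the *constant term* is the coefficient of $y^0(\log y)^0$. If the function has a finite limit as $y\to0$, that limit is its constant term. At $z=0$, the constant term of $L_\omega$ is zero for every nonempty $\omega$.

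Let $\mathcal P_i^w$ be the $\mathbb Q$-span of the products

$$\xi\,L_{\omega_i}(z_i)\cdots L_{\omega_m}(z_m),\qquad \xi\in\mathcal Z_v,\quad v+\sum_j|\omega_j|\le w,$$

where $\omega_j$ is a word in $0,z_{j+1},\dots,z_{m+1}$. By (H1), $\mathcal P_i^v\mathcal P_i^w\subset\mathcal P_i^{v+w}$.

Let $\mathcal O_i$ be the $\mathbb Q$-algebra generated by the nonzero differences of $0,z_i,\dots,z_{m+1}$ and their inverses. Let $\mathcal A_i^w$ be the $\mathcal O_i$-span of $\mathcal P_i^w$. For $i=m+1$ these definitions give $\mathcal A_{m+1}^w=\mathcal P_{m+1}^w=\mathcal Z_w$.

**Theorem A.1.** The constant term $C_\omega$ of $L_\omega(z)$ at $z=b$ lies in $\mathcal P_{i+1}^{|\omega|}$, and it can be computed from $\omega$.

**Proof:** We use induction on $n=|\omega|$. Constant terms are multiplicative on expansions without negative powers, and $C_0=\log b=-C_b$. By (H3) we may therefore assume that $\omega$ is regular. Rescaling gives the convergent integral

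$$C_\omega=L_\omega(b)=\int_{1>\tau_1>\dots>\tau_n>0}\ \prod_{q=1}^n\frac{d\tau_q}{\tau_q-\sigma_q/b}.$$

If only the letters $0$ and $b$ occur, this is, up to sign, the usual integral for a multiple zeta value of weight $n$. That case includes $i=m$.

Otherwise some letter $\sigma$ exceeds $b$. The factor belonging to any such letter is bounded by $b/(\sigma-b)$, and the product of the remaining factors is integrable because $\omega$ is regular. Hence $C_\omega\to0$ as $b\to0$ with the other letters fixed.

The operator $\partial_z+\partial_b$ annihilates $y=b-z$, so it acts on constant terms as $\partial_b$. Applying it by means of (H4) shows that $\partial_bC_\omega$ is an integer combination of the functions

$$\frac{C_{\omega\setminus q}}{b-\sigma},\qquad \sigma\in\{0,z_{i+2},\dots,z_{m+1}\}.$$

By induction, $C_{\omega\setminus q}\in\mathcal P_{i+1}^{n-1}$. Prefixing $\sigma$ to the words attached to the variable $b$ gives a primitive $\Pi\in\mathcal P_{i+1}^n$, whose constant term at $b=0$ is zero.

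The difference $C_\omega-\Pi$ is independent of $b$, and $C_\omega\to0$. So $\Pi$ has a finite limit at $b=0$, which must be zero. Thus $C_\omega=\Pi$. QED.

### A.2. ONE INTEGRATION AT A TIME

**Theorem A.2.** For $f\in\mathcal A_i^w$ there is $\tilde f\in\mathcal A_{i+1}^{w+1}$ that equals $\int_0^{z_{i+1}}f\,dz_i$ wherever this integral converges absolutely. For fixed $m$ and $w$, it can be computed in time polynomial in the size of $f$.

**Proof:** Write $z=z_i$. Factors that do not involve $z$ can be carried along, so it suffices to treat $f=FL_\omega(z)$ with $F\in\mathcal O_i$. Partial fractions give

$$F=\partial_zH+\sum_\sigma\frac{r_\sigma}{z-\sigma},\qquad H\in\mathcal O_i,\quad r_\sigma\in\mathcal O_{i+1}.$$

If $\omega=\sigma_1\omega'$, integration by parts gives

$$\int FL_\omega\,dz=HL_\omega+\sum_\sigma r_\sigma L_{\sigma\omega}-\int\frac H{z-\sigma_1}L_{\omega'}\,dz.$$

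The last integral is absent when $\omega$ is empty. After $|\omega|+1$ rounds we have a primitive in $\mathcal A_i^{|\omega|+1}$. Let $\tilde f$ be its constant term at $z=b$ minus its constant term at $z=0$. When the contributions of all terms of $f$ are added, this difference equals the integral wherever the integral converges.

To find these constant terms, let $J$ be the largest pole order of the rational coefficients of the primitive. We need the expansions of the hyperlogarithms only through order $y^J$. The expansion of $L_{\sigma\omega'}$ is obtained from that of $L_{\omega'}$ by multiplying by the series for $1/(z-\sigma)$, integrating term by term, and adding the constant term. That constant term is $0$ at $z=0$ and $C_{\sigma\omega'}$ at $z=b$.

By Thm. A.1, all expansion coefficients for a word of length $n$ lie in $\mathcal A_{i+1}^n$. The Laurent coefficients of elements of $\mathcal O_i$ lie in $\mathcal O_{i+1}$. This gives the stated weight.

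Now fix $m$ and $w$. Only finitely many words and multiple zeta values occur, so their product rules and the $C_\omega$ form a fixed table. The calculation consists of a bounded number of sums, products, partial fraction decompositions, and expansions or termwise integrations of truncated series. The truncation orders are bounded by the current size.

Each of these operations takes polynomial time, because the number of variables is fixed. In particular, a Laurent expansion is the product of a polynomial and a bounded number of truncated binomial series. A partial fraction decomposition consists of such expansions and one division by a polynomial monic in $z$. A composition of boundedly many polynomial-time steps takes polynomial time. QED.

**Proof of Thm. 2:** For $1\le i\le m$ and $j>i$ we have $\log z_i=L_0(z_i)$ and $\log(z_j-z_i)=\log z_j+L_{z_j}(z_i)$. Hence $f\in\mathcal A_1^w$. Apply Thm. A.2 to $z_1,\dots,z_m$ in turn. By Fubini's theorem, each inner integral converges absolutely almost everywhere and is itself absolutely integrable. The final result lies in $\mathcal A_{m+1}^{w+m}=\mathcal Z_{w+m}$. QED.

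## B. THE UNIFORM TWO-BY-TWO TABLE

Here we derive (9). The symmetry of the table allows a direct calculation that does not use Thm. 5. Write $\zeta_q=\zeta(q)$ and $\eta(x)=-x\log x-(1-x)\log(1-x)$. Integrals quoted without comment are sums of derivatives of beta functions, evaluated by (8).

Put $x=p_{1\cdot}$, $y=p_{\cdot1}$, $A=\eta(x)$, $B=\eta(y)$ and $D=S-A$. Since $M=A+B-S$, the symmetry between rows and columns gives

$$E[M]=E[A-D],\qquad E[M^2]=E[-A^2-2AD+D^2+2AB],$$

$$E[M^3]=E[A^3+3A^2D+3AD^2-D^3+6A^2B-6ABS]. \tag{B.1}$$

We have $D=x\eta(v)+(1-x)\eta(v')$, where $x$ has density $6x(1-x)$, the variables $v,v'$ are uniform, and all three are independent. Thus $E[A]=7/12$, $E[D\mid x]=1/2$, and

$$E[A^2]=\frac{73}{72}-\frac{2\zeta_2}5,\qquad E[A^3]=\frac{4151}{1440}-\frac{37\zeta_2}{50}-\frac{6\zeta_3}5,$$

$$E[D^2]=\frac35-\frac{\zeta_2}5,\qquad E[AD^2]=\frac{77}{225}-\frac{101\zeta_2}{900},\qquad E[D^3]=\frac{71}{60}-\frac{\zeta_2}3-\frac{2\zeta_3}5.$$

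The triple $(x,y,p_{11})$ has density $6$ on $\max(0,x+y-1)<p_{11}<\min(x,y)$. Integrating $6\eta(y)$ over $p_{11}$ and $y$ gives

$$5x(1-x)+2x^3\log x+2(1-x)^3\log(1-x).$$

Integrating this against $\eta(x)$ and $\eta(x)^2$ gives

$$E[AB]=\frac1{72}+\frac{\zeta_2}5,\qquad E[A^2B]=-\frac{55}{96}-\frac{\zeta_2}{90}+\frac{2\zeta_3}3.$$

For the last term let $\phi(z)=z^2(\tfrac14-\tfrac12\log z)$, a primitive of $-z\log z$. By symmetry, $E[ABS]=-4E[AB\,p_{11}\log p_{11}]=24(P-Q)$, where

$$P=\int_0^1(-t\log t)\Big(\int_t^1\eta\Big)^2dt=\frac{205}{3456}-\frac{\zeta_2}{48},\qquad Q=\iint_{x+y<1}\eta(x)\eta(y)\,\phi(1-x-y)\,dx\,dy.$$

Expand $\eta(x)\eta(y)$ and write $Q=Q_0+2Q_1+Q_2$. The subscript counts how many of the factors $\log(1-x)$ and $\log(1-y)$ are present. Then

$$Q_0=\frac1{360}\Big(\frac{47667}{8000}-\frac{87\zeta_2}{40}-\zeta_3\Big),\qquad Q_1=\frac1{72}\Big(\frac{251}{864}-\frac{\zeta_2}{12}\Big).$$

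In $Q_2$, use $(1-x)\log(1-x)=-x+\sum_{n\ge2}x^n/(n(n-1))$ and integrate term by term. With $H_n$ the harmonic numbers, the result is

$$Q_2=\frac{17}{10368}-\sum_{m\ge7}\frac{(H_{m-2}-1)m^{-2}+2m^{-3}}{(m-2)(m-3)(m-4)(m-5)(m-6)}=\frac{\zeta_3}{240}+\frac{29\zeta_2}{14400}-\frac{544259}{77760000}.$$

The series is summed by partial fractions and $\zeta(2,1)=\zeta_3$. Therefore

$$E[ABS]=\frac{1441}{1440}-\frac{313\zeta_2}{900}-\frac{\zeta_3}{30}.$$

Substituting these values in (B.1) gives (9).
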